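# Online Factorization, Pietsch Weights, and Entropic Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization theorems of Pietsch and Grothendieck assign a weight to each column of a matrix, and Tropp showed how to compute these weights by eigenvalue optimization. This paper asks whether the weights can be maintained, without ever being lowered, while the matrix is revealed one row or column at a time. General methods for online semidefinite programming lose a logarithmic factor on this task.

We show that the loss is an absolute constant. For Pietsch factorization, the best possible ratio between online and offline total weight is exactly $2$. Over the reals, the best constant in the online factorization theorem is therefore $\sqrt{\pi}$, compared with $\sqrt{\pi/2}$ offline. We also find the exact price of greater accuracy. To stay within a factor $\alpha\in(1,2]$ of the optimum, total weight increases of $\alpha^2/(2(\alpha-1))$ times the optimum are sufficient and, in the worst case, necessary. The same algorithm, based on entropic projection, maintains a Grothendieck factorization with nondecreasing weights within a factor $2.513$ of the optimum.

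## 1. Introduction

*Online factorization* is the task of keeping a factorization of a matrix up to date as the matrix grows. We study it for the two factorizations behind Tropp's algorithms for column subset selection [Tro08].

We begin with notation. Matrices may be real or complex. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{p\to q}$ for the norm from $\ell_p$ to $\ell_q$, and $\preceq$ for the semidefinite order. A nonnegative vector $w$ has *total weight* $\|w\|_1$, and the capital letter $W$ denotes $\operatorname{diag}(w)$. The vector $w$ is *admissible* for a Hermitian matrix $G$ when
$$-W\preceq G\preceq W.$$
Let $\mathcal W(G)$ be the set of admissible vectors, and let $\operatorname{opt}(G)$ be the least total weight in this set.

Admissible weights are equivalent to factorizations [Tro08, Thms. 3.1 and 5.5]. Put $D=(W/\|w\|_1)^{1/2}$.

- If $w\in\mathcal W(B^*B)$, then $B=TD$ with $\|T\|^2\le\|w\|_1$. This is a Pietsch factorization.
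- If $w\in\mathcal W(G)$, then $G=DTD$ with $\|T\|\le\|w\|_1$. This is a Grothendieck factorization.

In this language, the classical theorems take the following form; see [Pis86] and [Tro08, Thms. 2.2 and 5.3].

**Theorem 1.1 (Pietsch; Grothendieck).** *For each matrix $B$ and each Hermitian matrix $G$,*
$$\operatorname{opt}(B^*B)\le \mathrm K_{\mathrm P}^2\|B\|_{\infty\to2}^2\quad\text{and}\quad \operatorname{opt}(G)\le \mathrm K_{\mathrm G}\|G\|_{\infty\to1}.$$
*Here $\mathrm K_{\mathrm P}=\sqrt{\pi/2}$ over $\mathbb R$, $\mathrm K_{\mathrm P}=\sqrt{4/\pi}$ over $\mathbb C$, and $\mathrm K_{\mathrm G}<1.783$.*

Tropp selects columns by discarding those with large weight, and his algorithms compute new weights for every submatrix they examine. If the matrix grows and the weights never decrease, then no decision to discard a column has to be reversed. Two examples show why such weights are not easy to find.

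1. *Optimal weights can fall.* The single row $(\sqrt3,\sqrt3)$ has optimal weights $(6,6)$. After we append the row $(1,-3)$, the Gram matrix is $\operatorname{diag}(4,12)$, and the optimal weights are $(4,12)$.
2. *Weights cannot be frozen on arrival.* Let $2^L$ identical unit columns arrive. Admissibility requires $\sum_j1/w_j\le1$, and the optimum for $t$ columns is $t^2$. Suppose that frozen weights always stay within a factor $C$ of the optimum. By Cauchy–Schwarz, each dyadic block $t/2<j\le t$ contributes at least $1/(4C)$ to the sum. Hence $C\ge L/4$.

Here is the precise problem. An online algorithm receives Hermitian $s\times s$ matrices $G_1,G_2,\dots$. After it sees $G_t$, it must output $w_t\in\mathcal W(G_t)$. Set $w_0=0$, and define
$$S_t=\|w_t\|_1\quad\text{and}\quad \operatorname{out}_t=\sum_{u\le t}\sum_j\,(w_{u,j}-w_{u-1,j})_+ .$$
We call $\operatorname{out}_t$ the *outlay*. It is the sum of all increases, and it equals $S_t$ exactly when no weight has decreased. The benchmark $\operatorname{opt}_t$ is the least total weight of a vector that is admissible for all of $G_1,\dots,G_t$.

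We have two cases in mind. In the first, $G_t=B_t^*B_t$, where $B_t$ is the part of a matrix seen so far, padded with zeros. Rows and columns may arrive in any order. In the second, $G_t$ is a growing principal submatrix of a Hermitian matrix, also padded with zeros. In both cases the sets $\mathcal W(G_t)$ shrink, so $\operatorname{opt}_t=\operatorname{opt}(G_t)$.

### 1.1. Contributions

The first result identifies the cost of never lowering a Pietsch weight.

**Theorem 1.2 (Online Pietsch).** *For positive semidefinite $G_t$, a deterministic online algorithm produces nondecreasing weights with $S_t\le2\operatorname{opt}_t$ for all $t$. For a growing matrix, it yields factorizations $B_t=T_tD_t$ with*
$$\|T_t\|\le\sqrt2\,\mathrm K_{\mathrm P}\|B_t\|_{\infty\to2}.$$
*Neither the constant $2$ nor the constant $\sqrt2\,\mathrm K_{\mathrm P}$ can be reduced.*

This theorem is the endpoint of an exact tradeoff between accuracy and outlay.

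**Theorem 1.3 (The price of accuracy).** *Fix $\alpha\in(1,2]$. For positive semidefinite $G_t$, a deterministic online algorithm guarantees that*
$$S_t\le\alpha\operatorname{opt}_t\quad\text{and}\quad\operatorname{out}_t\le\frac{\alpha^2}{2(\alpha-1)}\operatorname{opt}_t\quad\text{for all }t.$$
*No algorithm that guarantees the first bound can achieve a smaller constant in the second.*

The optimality claims refer to constants that are valid in every dimension. They hold for randomized algorithms, and they hold when only rows arrive.

**Theorem 1.4 (Online Grothendieck).** *Let $\gamma=2.5128\ldots$ be the positive solution of $\gamma=2\log(1+\gamma)$, and let the $G_t$ be arbitrary Hermitian matrices. A deterministic online algorithm produces nondecreasing weights with $S_t\le\gamma\operatorname{opt}_t$. For each $\varepsilon>0$, another setting of the same algorithm guarantees that*
$$S_t\le(1+\varepsilon)\operatorname{opt}_t\quad\text{and}\quad\operatorname{out}_t\le(1+\varepsilon)(1+2/\varepsilon)\operatorname{opt}_t .$$

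By Theorem 1.3, the order $1/\varepsilon$ is optimal. We have not found these questions in the literature. The closest earlier results are the following.

- Elad, Kale, and Naor [EKN16] extended online covering [BN09] to semidefinite constraints. Their algorithm applies to Pietsch weights when rows arrive, and it gives the ratio $O(\log s)$. The logarithm is necessary for general covering problems.
- Bhattacharya, Buchbinder, Levin, and Saranurak [BBLS23] control the movement needed to follow general packing and covering constraints. Their bounds contain the logarithm of the constraint sparsity.
- Nikolov, Tang, and Ullman [NTU26] compute factorizations online that match the $\gamma_2$ norm up to logarithmic factors. Their factors are unrestricted matrices, and their objective differs from ours.

Several of our tools are borrowed. Entropic updates are standard in online covering [BCN14, BBLS23]. The constant $2$ is the one in Knopp's inequality for harmonic means [Kno28], and a similar factor appears in the analysis of AdaGrad [DHS11]. Our adversary elaborates the triangular construction of [KVV90], and Appendix A adapts Grothendieck's Gaussian example for $\mathrm K_{\mathrm P}$.

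### 1.2. Overview

Section 2 describes the geometry of admissible weights and the update rule. Section 3 proves Theorems 1.2 and 1.3. Section 4 gives a version of the monotone algorithm that needs only singular vector computations. Section 5 proves Theorem 1.4 and returns to column selection, and Section 6 lists open questions. Appendix A contains an embedding used in the lower bound. Appendix B finds the sharp online constant for $p$-summing operators. Throughout, we assume exact arithmetic and exact solutions of convex programs.

## 2. Online Factorization via Convex Optimization

### 2.1. Intuitions

A single row $b$ imposes the constraint $\sum_i|b_i|^2/w_i\le1$. Consider an adversary who starts with a set $A_m$ of $m$ coordinates. For $h=m,\dots,1$, the adversary demands that
$$\sum_{i\in A_h}1/w_i\le h(h+1)/2$$
and then removes the heaviest coordinate to form $A_{h-1}$. That coordinate has weight at least $2/(h+1)$, although weight $1/h$ would have sufficed in hindsight. A monotone algorithm therefore loses a factor close to $2$.

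With linear constraints, the same kind of adversary forces a logarithmic loss. The difference is that our constraints are convex in the *reciprocals* of the weights. We will see that this property limits the loss to $2$, and that a weaker form of it survives for indefinite matrices.

### 2.2. Harmonic means

Define two increasing functions on $[0,\infty)$:
$$\psi_+(r)=r-1\quad\text{and}\quad\psi_\pm(r)=\frac{r-1}{r+1}.$$

**Proposition 2.1.** *Let $w,v\in\mathcal W(G)$ be strictly positive. Some smooth curve in $\mathcal W(G)$ leaves $w$ with velocity $\big(-2w_j\psi_\pm(w_j/v_j)\big)_j$. If $G\succeq0$, another leaves $w$ with velocity $\big(-w_j\psi_+(w_j/v_j)\big)_j$.*

*Proof.* For $A\succeq0$ and $P\succ0$, the relation $A\preceq P$ is equivalent to $A^{1/2}P^{-1}A^{1/2}\preceq I$. Thus, if $0\preceq A\preceq P_0$ and $A\preceq P_1$, where $P_0,P_1\succ0$, then
$$A\preceq\big((1-u)P_0^{-1}+uP_1^{-1}\big)^{-1}\quad\text{for }0\le u\le1.\tag{2.1}$$

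When $G\succeq0$, take $A=G$, $P_0=W$, and $P_1=V$. The right-hand side of (2.1) is an admissible curve. Its velocity at $u=0$ is $-w_j^2(1/v_j-1/w_j)=-w_j\psi_+(w_j/v_j)$.

For general $G$, both matrices $A=W\pm G$ satisfy $0\preceq A\preceq2W$ and $A\preceq W+V$. Let $H_u$ be the right-hand side of (2.1) with $P_0=2W$ and $P_1=W+V$. Then $\pm G\preceq H_u-W$, so $H_u-W$ is an admissible curve that starts at $W$. Its initial velocity is
$$-4w_j^2\Big(\frac1{w_j+v_j}-\frac1{2w_j}\Big)=-2w_j\psi_\pm(w_j/v_j).\qquad\square$$

### 2.3. Entropic projection

For a nonnegative vector $e$, consider the convex program
$$\min\ \sum_j(w_j-e_j\log w_j)\quad\text{subject to}\quad w\in\mathcal W(G),\tag{2.2}$$
with the convention $0\log0=0$. When $e=0$, this is the offline factorization problem.

**Proposition 2.2.** *The program (2.2) has a unique solution $w=\Pi_G(e)$, with the following properties.*

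1. *We have $w\ge e$ in every coordinate.*
2. *For each strictly positive $v\in\mathcal W(G)$,*
$$\sum_j(w_j-e_j)\,\psi(w_j/v_j)\le0\tag{2.3}$$
*holds with $\psi=\psi_\pm$. If $G\succeq0$, it also holds with $\psi=\psi_+$.*
3. *The map $\theta\mapsto\Pi_G(\theta e)$ is continuous on $[0,1]$.*

*Proof.* If row $j$ of $G$ vanishes, the only constraint on $w_j$ is nonnegativity. Then $w_j=e_j$, and this coordinate contributes nothing to (2.3). So we may assume that $G$ has no zero row.

In that case, every admissible vector is strictly positive. Indeed, $w_j=0$ forces $g_{jj}=0$, and a positive semidefinite matrix $W+G$ with a zero diagonal entry has a zero row. The set $\mathcal W(G)$ is closed, so its closed bounded subsets are compact subsets of the open orthant. With $\theta e$ in place of $e$, the objective tends to infinity as $\|w\|_1\to\infty$, uniformly for $\theta\in[0,1]$. Minimizers therefore exist, and they all lie in one compact set.

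Let $w$ be a minimizer. If $w_j<e_j$, then raising $w_j$ to $e_j$ preserves admissibility and lowers the objective. This proves (1).

The gradient of the objective at $w$ has entries $(w_j-e_j)/w_j$. The derivative along each curve from Proposition 2.1 must be nonnegative, which gives (2).

Suppose that $w'$ is another minimizer. Apply (2.3) to the pair $(w,w')$ in both orders, and add the results. Since $\psi_\pm(1/r)=-\psi_\pm(r)$, we obtain $\sum_j(w_j-w_j')^2/(w_j+w_j')\le0$. Hence $w=w'$. Uniqueness and compactness imply (3). $\square$

### 2.4. The update rule

The algorithm has one parameter $\rho\ge0$. It shrinks the old weights and then projects them. The shrinkage gives back at most $\rho$ units of weight for each unit of net growth.

> **Algorithm 1: Shrink and project.**
> *Input:* old weights $w$, a matrix $G$, and a parameter $\rho$.
> Write $S=\|w\|_1$ and $S'(\theta)=\|\Pi_G(\theta w)\|_1$.
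>
> 1. If $\rho=0$, set $\theta=1$.
> 2. Otherwise, if $S\le\rho\,(S'(0)-S)$, set $\theta=0$.
> 3. Otherwise, find $\theta\in[0,1]$ with $(1-\theta)S=\rho\,(S'(\theta)-S)$.
> 4. Return $w'=\Pi_G(\theta w)$.

The equation in step 3 has a solution by the intermediate value theorem, because $S'(1)\ge S$. When $\rho=0$, the weights never decrease. Columns that have not yet appeared keep weight zero, so the dimension need not be known in advance.

To analyze the rule, fix a time horizon and a strictly positive vector $v$ that is admissible for every matrix up to that time. The infimum of $\|v\|_1$ over such vectors is the benchmark. Let $\psi$ be a function for which (2.3) holds, let $\Psi$ be an antiderivative of $\psi$, and define the convex potential
$$\Phi(w)=\sum_jv_j\Psi(w_j/v_j).$$
Primes indicate values after an update.

**Proposition 2.3.** *Each update satisfies*
$$\Delta:=(1-\theta)S'-\rho\,\theta\,(S'-S)\ge0\tag{2.4}$$
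*and*
$$\theta(\Phi'-\Phi)+(1-\theta)\sum_jw_j'\,\psi(w_j'/v_j)\le0.\tag{2.5}$$
*Moreover, $\operatorname{out}_t\le(1+\rho)S_t$ for all $t$.*

*Proof.* In each branch of the algorithm, $S'\ge S$ and $(1-\theta)S\le\rho(S'-S)$. The latter relation is an equality unless $\theta=0$. If $\theta=0$, then (2.4) is trivial. Otherwise,
$$(1-\theta)S'\ge(1-\theta)S=\rho(S'-S)\ge\rho\,\theta\,(S'-S).$$

Next, apply (2.3) with $e=\theta w$, and write $w'-\theta w=\theta(w'-w)+(1-\theta)w'$. Convexity gives $\Phi'-\Phi\le\sum_j(w_j'-w_j)\psi(w_j'/v_j)$, and (2.5) follows.

Finally, $w'\ge\theta w$, so
$$\sum_j(w'_j-w_j)_+\le S'-\theta S\le(1+\rho)(S'-S).$$
Sum over the updates to bound the outlay. $\square$

## 3. The Online Pietsch Theorem

### 3.1. The upper bounds

Fix $\alpha\in(1,2]$, and run Algorithm 1 with
$$\rho=\frac{2-\alpha}{2(\alpha-1)}.$$
Use $\psi=\psi_+$ and $\Psi(r)=r^2/2-r$. We claim that the quantity
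$$X=\sum_j\frac{w_j^2}{v_j}-\alpha S$$
is never positive. It starts at zero. Since $1-\alpha/2=\rho(\alpha-1)$, we have
$$\Phi=\tfrac12X-\rho(\alpha-1)S\quad\text{and}\quad\sum_jw_j\psi_+(w_j/v_j)=X+(\alpha-1)S.$$
Substitute these identities into (2.5), and use (2.4):
$$\Big(1-\frac\theta2\Big)X'\le\frac\theta2X-(\alpha-1)\Delta\le\frac\theta2X.$$
The claim follows by induction. By Cauchy–Schwarz,
$$S^2\le\|v\|_1\sum_j\frac{w_j^2}{v_j}\le\alpha S\,\|v\|_1.$$
Therefore $S_t\le\alpha\operatorname{opt}_t$. Proposition 2.3 now gives
$$\operatorname{out}_t\le(1+\rho)\,\alpha\operatorname{opt}_t=\frac{\alpha^2}{2(\alpha-1)}\operatorname{opt}_t.$$
This is the positive part of Theorem 1.3. When $\alpha=2$, we have $\rho=0$, so the weights are nondecreasing. Together with Theorem 1.1, this case gives the positive part of Theorem 1.2.

### 3.2. A scalar game

We prove the lower bounds against the benchmark
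$$\nu_t=\mathrm K_{\mathrm P}^2\|B_t\|_{\infty\to2}^2.$$
Since $\nu_t\ge\operatorname{opt}_t$, they also hold against $\operatorname{opt}_t$.

**Theorem 3.1.** *Let $1<\alpha<2$. Suppose that an online algorithm satisfies $S_t\le\alpha\nu_t$ and $\operatorname{out}_t\le\beta\nu_t$ for every matrix revealed row by row, at every time. Then*
$$\beta\ge\frac{\alpha^2}{2(\alpha-1)}.$$
*The same conclusion holds for a randomized algorithm that satisfies these bounds in expectation.*

The theorem also rules out $\operatorname{out}_t\le\beta\nu_t$ for any $\beta<2$. Indeed, $S_t\le\operatorname{out}_t$, so we could choose $\alpha$ with $\max\{1,\beta\}<\alpha<2$ and deduce that $\beta>2$. For a monotone algorithm, the outlay equals $S_t$. Thus Theorem 3.1 implies all the optimality claims in Theorems 1.2 and 1.3.

The proof uses a simpler game. A player maintains $d\in\mathbb R_+^n$. At time $t$, an adversary announces $a_t\in\mathbb R_+^n$, and the player must satisfy
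$$\sum_ia_{ti}/d_i\le1.\tag{3.1}$$
Terms with $a_{ti}=0$ are omitted. The next result, proved in Appendix A, turns this game into a factorization problem.

**Proposition 3.2.** *Fix integers $n,T$ and a number $\eta>0$. There are a finite set $\Omega$ and a rule that converts each $a_t$, for $t\le T$, into a block of rows with columns indexed by $\{1,\dots,n\}\times\Omega$. The matrix $B_t$ formed from the first $t$ blocks has two properties.*

1. *If $w\in\mathcal W(B_t^*B_t)$, then the sums $d_i=\sum_\omega w_{i\omega}$ satisfy the $t$th constraint (3.1).*
2. *If a positive vector $\ell$ satisfies the first $t$ constraints, then $\nu_t\le(1+\eta)\|\ell\|_1$.*

### 3.3. Proof of Theorem 3.1

The expected weights of a randomized algorithm define a deterministic algorithm. They are admissible, and by convexity their outlay is at most the expected outlay. So we may assume that the algorithm is deterministic. Through Proposition 3.2, it becomes a player for the scalar game, with the same total weight and no greater outlay.

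**Parameters.** Put $\varepsilon=\alpha-1$. Choose integers $2\le k<m$ and $R\ge1$, and set $\delta=k/m$. For $1\le h\le k$, define
$$\mu_h=\Big(\frac hk\Big)^{\varepsilon},\qquad\bar\mu_h=\frac{\mu_1+\dots+\mu_h}{h},\qquad\text{and}\qquad\mu_0=\frac{1-\delta\bar\mu_k}{1-\delta}.$$
The list consisting of $\mu_1,\dots,\mu_k$ and $m-k$ copies of $\mu_0$ has mean one. We also need the averages
$$E=\frac1k\sum_{h=1}^k\frac1{\mu_h}\quad\text{and}\quad H=\frac1k\sum_{h=1}^k\frac1{\bar\mu_h}.$$

**The adversary.** There are $n=m^R$ coordinates and $R$ rounds. The adversary maintains a partition of the coordinates into classes, together with a positive vector $\ell$ of *levels* that is constant on each class. Initially, there is one class, with level one.

At the start of a round, split every class into $m$ equal blocks. In each class, mark the $k$ blocks that carry the least weight $d$. Then process the classes in turn.

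For a class $C$ with level $\ell_C$, let $A_k$ be the union of its marked blocks. For $h=k,k-1,\dots,1$, perform two steps.

1. Announce the constraint
$$\sum_{i\in A_h}\frac1{d_i}\le\frac{|A_h|\,\bar\mu_h}{\ell_C}.\tag{3.2}$$
2. After the player responds, remove the heaviest block from $A_h$ to form $A_{h-1}$. Give this block the new level $\ell_C/\mu_h$.

The unmarked blocks receive the level $\ell_C/\mu_0$. The blocks then become the classes for the next round. The total number of constraints is $T=k(1+m+\dots+m^{R-1})$, which does not depend on the player.

**The benchmark.** At the end of a round, the new levels satisfy each constraint (3.2) from that round with equality. Later rounds preserve the sum of $1/\ell_i$ over each class, because the multipliers have mean one. Each set $A_h$ is a union of classes from then on. Hence, between rounds, $\ell$ satisfies all constraints announced so far. Writing $\Lambda=\|\ell\|_1$, we have $\nu_t\le(1+\eta)\Lambda$ at those times.

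Each round multiplies $\Lambda$ by $1+g$, where
$$g=\delta E+\frac{(1-\delta)^2}{1-\delta\bar\mu_k}-1.$$
The multipliers are not all equal, so Jensen's inequality shows that $g>0$.

**The outlay.** By the arithmetic–harmonic mean inequality, (3.2) forces the average of $d$ over $A_h$ to be at least $\ell_C/\bar\mu_h$. The block removed at step $h$ therefore has weight at least $|C|\ell_C/(m\bar\mu_h)$ at that moment. Summed over all marked blocks in all classes, these weights are at least $\delta H\Lambda$, where $\Lambda$ is measured at the start of the round.

When the round began, the marked blocks carried at most a fraction $\delta$ of the total weight, and the total weight was at most $\alpha(1+\eta)\Lambda$. The outlay during the round is thus at least
$$\delta\big(H-\alpha(1+\eta)\big)\Lambda.$$

Let $\Lambda_0$ and $\Lambda_R=(1+g)^R\Lambda_0$ be the initial and final values of $\Lambda$. Sum over the rounds, and compare with the assumed bound on the outlay:
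$$\frac{\delta\big(H-\alpha(1+\eta)\big)}{g}\,(\Lambda_R-\Lambda_0)\le\beta(1+\eta)\Lambda_R.$$

**Limits.** This inequality holds for every choice of the parameters. Let $R\to\infty$, then $\eta\to0$, and then $m\to\infty$. Since $g/\delta\to E+\bar\mu_k-2$, we find that
$$\beta\ge\frac{H-\alpha}{E+\bar\mu_k-2}.$$

Finally, let $k\to\infty$. For $x\in(0,1]$ and $h=\lceil xk\rceil$, we have $\mu_h\to x^\varepsilon$ and $\bar\mu_h\to x^\varepsilon/(1+\varepsilon)$. Each of these sequences is bounded below by its limit. Because $\varepsilon<1$, dominated convergence gives
$$E\to\frac1{1-\varepsilon},\qquad H\to\frac{1+\varepsilon}{1-\varepsilon},\qquad\bar\mu_k\to\frac1{1+\varepsilon}.$$
Consequently,
$$\beta\ge\frac{\varepsilon(1+\varepsilon)/(1-\varepsilon)}{2\varepsilon^2/(1-\varepsilon^2)}=\frac{(1+\varepsilon)^2}{2\varepsilon}=\frac{\alpha^2}{2(\alpha-1)}.\qquad\square$$

## 4. An Algorithm for Online Pietsch

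The analysis in Section 3.1 permits any positive semidefinite constraints that the comparison vector satisfies. We may therefore replace the program (2.2) by projections onto rank-one constraints, which have an explicit form. We state the result for unit-norm columns, as in [Tro08].

> **Algorithm 2: Monotone weights from singular vectors.**
> When column $b_t$ arrives, set $w_t=1$. Here subscripts on $w$ denote coordinates, and all matrices are restricted to the columns seen so far.
>
> 1. While $\|B_tW^{-1/2}\|^2>1+\eta$:
>    - Compute a top left singular vector $y$ of $B_tW^{-1/2}$, and put $a_j=|y^*b_j|^2$.
>    - Replace each $w_j$ by $w_j'=\tfrac12\big(w_j+\sqrt{w_j^2+4\xi a_j}\big)$, where $\xi>0$ solves $\sum_ja_j/w_j'=1$.
> 2. Report the weights $(1+\eta)w$.

**Theorem 4.1.** *Fix $\eta\in(0,1]$, and let the $s$ unit-norm columns of $B$ arrive one at a time. Algorithm 2 reports nondecreasing admissible weights whose total is at most $2(1+\eta)\operatorname{opt}_t$. Over the entire sequence, the loop body runs at most*
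$$\frac{s\log(2\|B\|^2)}{\log(1+\eta)}$$
*times.*

Since $\|B\|^2\le s$, the amortized cost is $O(\eta^{-1}\log 2s)$ singular vector computations per column.

*Proof.* Giving the new column weight one is the projection $\Pi_G$ for the matrix whose only nonzero entry is $g_{tt}=1$.

The loop body is the projection for $G=B_t^*yy^*B_t$. Indeed, the admissible set for this matrix is $\{w':\sum_ja_j/w_j'\le1\}$, and the optimality conditions for (2.2) read $w_j'^2-w_jw_j'=\xi a_j$. The equation for $\xi$ has a unique solution because the sum decreases continuously from a value above one to zero.

Every vector in $\mathcal W(B_t^*B_t)$ is admissible for all the auxiliary matrices used up to time $t$. Section 3.1 therefore gives $\|w\|_1\le2\operatorname{opt}_t$ throughout. The stopping condition makes $(1+\eta)w$ admissible.

Each iteration reduces $\sum_ja_j/w_j$ from more than $1+\eta$ to one, so it multiplies some weight by more than $1+\eta$. No weight decreases, and each starts at one. On the other hand, $\operatorname{opt}_t\le t\|B\|^2$, so
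$$\sum_{j\le t}\log w_j\le t\log(2\|B\|^2)$$
by the arithmetic–geometric mean inequality. The iteration bound follows. $\square$

## 5. The Online Grothendieck Theorem

### 5.1. Proof of Theorem 1.4

We use Algorithm 1 again, now with $\psi=\psi_\pm$.

**Nondecreasing weights.** Take $\rho=0$ and $\Psi(r)=r-2\log(1+r)$. Since $\theta=1$, inequality (2.5) says that $\Phi$ never increases from its initial value zero. By Jensen's inequality,
$$\|v\|_1\,\Psi\big(S/\|v\|_1\big)\le\Phi\le0.$$
The function $\Psi$ is positive on $(\gamma,\infty)$, so $S\le\gamma\|v\|_1$.

**Nearly optimal weights.** Take $\rho=2/\varepsilon$, and choose the antiderivative
$$\Psi(r)=r-2-2\log\frac{1+r}2.$$
Its minimum is $\Psi(1)=-1$, and $\Psi(0)<0$. Convexity gives $\Psi(r)+1\le(r-1)\psi_\pm(r)$. Hence
$$r\psi_\pm(r)=\frac{r-1}2+\frac{(r-1)\psi_\pm(r)}2\ge\frac{r+\Psi(r)}2,$$
which implies that $\sum_jw_j\psi_\pm(w_j/v_j)\ge(S+\Phi)/2$.

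Put $c=1/(1+\varepsilon)$ and $X=\Phi+cS$. Initially, $X<0$. Substitute the last estimate into (2.5), and use $1-c=\varepsilon c$ together with (2.4):
$$\frac{1+\theta}2X'\le\theta X-\frac{\varepsilon c}2\Delta\le\theta X.$$
Thus $X\le0$ at all times, and $cS\le-\Phi\le\|v\|_1$. We conclude that $S_t\le(1+\varepsilon)\operatorname{opt}_t$. Proposition 2.3 supplies the bound on the outlay. $\square$

**Remark 5.1.** For a growing rectangular matrix $A$, apply the theorem to
$$G=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}.$$
Admissible row and column weights $W_1,W_2$ give a factorization $A=D_1TD_2$, with $\operatorname{trace}D_i^2=1$ and
$$\|T\|\le(\operatorname{trace}W_1\operatorname{trace}W_2)^{1/2}\le S/2.$$
The value $\operatorname{opt}(G)$ is twice the least possible $\|T\|$. So nondecreasing weights achieve $\|T\|\le\gamma \mathrm K_{\mathrm G}\|A\|_{\infty\to1}$, and $\gamma \mathrm K_{\mathrm G}<4.5$.

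### 5.2. Column selection

Thresholding monotone weights gives an online form of [Tro08, Props. 2.3 and 5.4].

**Corollary 5.2.** *Let $G_t$ be a growing principal submatrix of a Hermitian matrix. An online algorithm maintains sets $\tau_t(\lambda)$ of revealed indices, simultaneously for all $\lambda>0$, with these properties.*

1. *The principal submatrix indexed by $\tau_t(\lambda)$ has norm at most $\lambda$.*
2. *At most $\gamma \mathrm K_{\mathrm G}\|G_t\|_{\infty\to1}/\lambda$ revealed indices are excluded.*
3. *An excluded index never returns, and the sets increase with $\lambda$.*

*Proof.* Use the nondecreasing weights from Theorem 1.4, and keep the revealed indices with $w_{t,j}\le\lambda$. Admissibility gives (1). Markov's inequality and Theorem 1.1 give (2), and monotonicity gives (3). $\square$

For example, suppose that the columns of $A$ have unit norm. Take $G=A^*A-I$ and $\lambda=1/2$. The retained columns then have condition number at most $\sqrt3$ at every time. Offline, selection at a single threshold can also be carried out without a factorization; see Janzer, Tomon, and Yip [JTY26, Thm. 1.9].

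## 6. Future Directions

Two constants remain undetermined. For arbitrary Hermitian sequences, Theorems 1.2 and 1.4 place the best ratio for nondecreasing weights between $2$ and $\gamma$. We do not know its value.

Our lower bound also relies on the arrival of rows. The upper bounds hold when only columns arrive, but they may not be sharp in that case. A new column carries a weight of its own, which an algorithm can raise to relieve the older columns. It would be interesting to know the exact tradeoff in that model.

## Appendix A. From Scalar Constraints to Matrices

This appendix proves Proposition 3.2. Let $\mathbb F$ be the scalar field.

**An almost Gaussian design.** We first find an integer $N$ and a finite multiset $\Sigma$ on the sphere of radius $\sqrt N$ in $\mathbb F^N$ with the following property. If $\omega_1,\dots,\omega_T$ are independent and uniform on $\Sigma$, then
$$\mathbb E\Big|\sum_u\langle\omega_u,z_u\rangle\Big|\le\frac{\sqrt{1+\eta}}{\mathrm K_{\mathrm P}}\Big(\sum_u\|z_u\|_2^2\Big)^{1/2}\quad\text{for all }z_1,\dots,z_T\in\mathbb F^N.\tag{A.1}$$

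Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\mathbb F^N$. Over either field,
$$\mathbb E\Big|\sum_u\langle g_u,z_u\rangle\Big|=\mathrm K_{\mathrm P}^{-1}\Big(\sum_u\|z_u\|_2^2\Big)^{1/2}.$$
Write $g_u=\|g_u\|_2\,\omega_u/\sqrt N$, where $\omega_u$ is uniform on the whole sphere and independent of $\|g_u\|_2$. Jensen's inequality, applied to the lengths, gives (A.1) for these $\omega_u$, with $\sqrt N/\mathbb E\|g_1\|_2$ in place of $\sqrt{1+\eta}$. This ratio tends to one. Fix $N$ so that it is strictly less than $\sqrt{1+\eta}$.

Now approximate the uniform measure on the sphere weakly by uniform measures on finite multisets. The left-hand side of (A.1) converges uniformly over unit vectors $(z_1,\dots,z_T)$, by equicontinuity and compactness. A sufficiently good approximation therefore satisfies (A.1).

**The construction.** Put $\Omega=\Sigma^T$. The $t$th block has $N$ rows, and its column with index $(i,\omega)$ is
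$$\frac{\sqrt{a_{ti}}}{|\Omega|}\,\omega_t.$$

**Property (1).** If $w$ is admissible, then $B_tW^\dagger B_t^*\preceq I$, and every nonzero column has positive weight. Take the trace of the $t$th diagonal block and divide by $N$:
$$\sum_ia_{ti}\,\frac1{|\Omega|^2}\sum_\omega\frac1{w_{i\omega}}\le1.$$
The arithmetic–harmonic mean inequality gives $\sum_\omega1/w_{i\omega}\ge|\Omega|^2/d_i$. Thus $d$ satisfies (3.1).

**Property (2).** Let $y=(y_1,\dots,y_t)$ be a unit vector, partitioned according to the blocks. By (A.1),
$$\|B_t^*y\|_1=\sum_i\mathbb E\Big|\sum_{u\le t}\sqrt{a_{ui}}\,\langle\omega_u,y_u\rangle\Big|\le\frac{\sqrt{1+\eta}}{\mathrm K_{\mathrm P}}\sum_i\Big(\sum_{u\le t}a_{ui}\|y_u\|_2^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the last sum is at most
$$\|\ell\|_1^{1/2}\Big(\sum_{u\le t}\|y_u\|_2^2\sum_i\frac{a_{ui}}{\ell_i}\Big)^{1/2}\le\|\ell\|_1^{1/2}.$$
Since $\|B_t\|_{\infty\to2}=\|B_t^*\|_{2\to1}$, we obtain $\nu_t\le(1+\eta)\|\ell\|_1$. $\square$

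## Appendix B. Other Exponents

Fix $1<p<\infty$, with conjugate exponent $p'$. Let $B$ map $\ell_\infty^s$ into an arbitrary normed space. Call $w$ *$p$-admissible* when
$$\|Bx\|^p\le\sum_jw_j|x_j|^p\quad\text{for all }x.$$
By Pietsch's domination theorem [Pis86], the least total weight is the $p$th power of the $p$-summing norm of $B$. Define the online problem and its benchmark as before.

**Theorem B.1.** *The best dimension-free ratio achievable online with nondecreasing $p$-admissible weights is exactly $(p')^{p-1}$.*

*Proof.* Put $q=1/(p-1)$, so that $(p')^{p-1}=(1+q)^{1/q}$. Let $b_j$ be the image of the $j$th standard basis vector. By Hölder duality, $w$ is $p$-admissible if and only if
$$\sum_j|f(b_j)|^{p'}w_j^{-q}\le1$$
for every functional $f$ of norm at most one. Thus, if $w$ and $v$ are positive and $p$-admissible, so is the curve $((1-u)w^{-q}+uv^{-q})^{-1/q}$. Its initial velocity is $-q^{-1}w_j\psi(w_j/v_j)$, where $\psi(r)=r^q-1$.

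At each step, solve (2.2) over the $p$-admissible set, with $e$ equal to the previous weights. As in Proposition 2.2, a minimizer exists, dominates $e$, and satisfies (2.3) for this $\psi$. The potential built from $\Psi(r)=r^{1+q}/(1+q)-r$ therefore stays nonpositive. Jensen's inequality gives $S\le(1+q)^{1/q}\|v\|_1$.

For the lower bound, take the target space to be $\ell_\infty$, so that each row imposes a separate constraint. Start with a set $A_m$ of $m$ coordinates. For $h=m,\dots,1$, reveal a row that imposes
$$\sum_{i\in A_h}w_i^{-q}\le\sum_{u=1}^hu^q,$$
and remove the heaviest coordinate to form $A_{h-1}$. Its weight is at least
$$\Big(\frac1h\sum_{u=1}^hu^q\Big)^{-1/q}=(1+o(1))\,\frac{(1+q)^{1/q}}h\quad\text{as }h\to\infty.$$
Assigning that coordinate the weight $1/h$, for each $h$, satisfies all the constraints. The harmonic series diverges, so the ratio is at least $(1+q)^{1/q}-o(1)$ as $m\to\infty$. $\square$
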